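# Unbiased First-Order Policy Gradient for Piecewise Affine Contact Dynamics with Variance Nearly Linear in the Contact Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order policy gradients through hard contact can have variance exponential in the horizon, and smoothing the contact introduces bias. We show that both problems can be avoided for piecewise affine dynamics, which include linear complementarity systems and may be discontinuous. We assume Gaussian affine feedback policies, bounded states, and bounded regular rewards. The noise sequences that produce the same contact modes form a polyhedron. We place an adaptive log-barrier on this polyhedron and use it to split the gradient into a pathwise part and a likelihood-ratio part. The resulting estimator uses one rollout and is exactly unbiased. Its variance obeys the usual zeroth-order bound, with the noise dimension replaced by one plus the *Shannon entropy of the mode sequence*, up to a factor polylogarithmic in the number of constraints. The bound does not involve stiffness, Lipschitz constants, or Lyapunov exponents. Linear dependence on the entropy is necessary for methods that see only the affine pieces they visit. The main step is a dimension-free theorem about typical Gaussian points of a polyhedron.

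## 1. Introduction

A differentiable simulator lets a learner backpropagate through a rollout. The resulting First-Order Policy Gradient (FOPG) avoids the main cost of zeroth-order methods, whose variance grows with the number of noise coordinates. Contact puts this advantage at risk. Products of stiff Jacobians can grow exponentially with the horizon (Parmas et al., 2018; Metz et al., 2021), and discontinuities make the pathwise derivative biased (Suh et al., 2022).

Zhang et al. (2023) studied this problem for Linear Complementarity Systems (LCS). Their Adaptive Barrier Smoothing softens the contact law with a log-barrier whose weight decreases with the distance to contact. Their variance bound is exponential in the horizon, their bias bound concerns a single contact, and their convergence guarantee retains a bias term. More recently, Scheffler et al. (2026) corrected the bias at discontinuities. Their estimators either need the discontinuity surfaces to be enumerated or have zeroth-order variance near them. They ask whether these limitations can be overcome. Behind both works lies one question: how much variance does hard contact have to cost?

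We answer it, up to logarithmic factors, for piecewise affine dynamics with bounded states, bounded regular rewards, and Gaussian affine feedback. The cost is the entropy $\mathcal E$ of the sequence of contact modes. If a rollout has $n$ noise coordinates, the zeroth-order variance bound is $V_0n$, where $V_0$ is a scale factor. We construct an unbiased single-rollout estimator with variance at most $V_0(1+\mathcal E)\,\mathrm{polylog}(m)$, where $m$ counts the constraints along a rollout. For an LCS, $\mathcal E$ is at most one plus $\ln m$ times the expected number of contact switches. Noise enters only through the actions, and we assume no continuity, controllability, or contraction.

The construction keeps the distance-adaptive barrier of Zhang et al. (2023) but applies it to a different object. The dynamics stay hard. The barrier acts on the set of noise sequences that share the observed contact modes. It identifies the directions in which the whole trajectory can move without changing modes. We differentiate along those directions and use the likelihood ratio along the others. Most of the work lies in proving that the other directions are few.

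We also prove convergence to stationary points of the unsmoothed objective, and two lower bounds. The first shows that linear dependence on $\mathcal E$ is necessary under local access to the simulator. The second shows that transition Jacobians alone do not suffice for discontinuous systems.

## 2. Background

### 2.1. Reinforcement Learning

Consider a system $x_{t+1}=f_t(x_t,u_t)$ with horizon $H$, states in $\mathbb R^{d_x}$, and actions in $\mathbb R^{d_u}$. Write $\bar x=(x,1)$. The policy is

$$u_t=\Theta_t\bar x_t+\sigma\xi_t,\qquad \theta=(\Theta_0,\dots,\Theta_{H-1}).$$

The noise $\xi=(\xi_0,\dots,\xi_{H-1})$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$, where $n=Hd_u$, and is independent of $x_0$. The objective is $\mathcal J(\theta)=\mathbb E[R]$ with $R=\sum_{t=1}^H r_t(x_t)$. Unmarked norms are Euclidean or Frobenius.

**Assumption 2.1** (Bounded States and Regular Rewards)**.** Under every action sequence, the states stay in a set $\mathcal X$ on which $\|\bar x\|\le b$ and $|r_t(x)|\le1$. Each $r_t$ is $C^1$ on $\mathbb R^{d_x}$, and $|\nabla r_t(x)^\top y|\le2$ whenever $x$ and $x\pm y$ lie in $\mathcal X$.

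The last condition is automatic for concave or convex rewards bounded by one. It holds for any $C^1$ reward after rescaling. Actuator limits can be included in $f_t$, and action costs can be represented by storing the clipped action in the state. We set

$$V_0=H^2b^2/\sigma^2 .$$

### 2.2. Stochastic Gradient Estimation

**Zeroth-Order Gradient.** The likelihood-ratio formula (Williams, 1992) gives

$$\nabla_{\Theta_t}\mathcal J=\mathbb E[g^0_t],\qquad g^0_t=\sigma^{-1}R\,\xi_t\bar x_t^\top. \tag{2.1}$$

We have $\mathbb E\|g^0\|^2\le V_0n$. This order is attained when $|R|$ and $\|\bar x_t\|$ are comparable to their bounds.

**First-Order Gradient.** Backpropagation gives $g^1_t=\sigma^{-1}(\nabla_{\xi_t}R)\bar x_t^\top$. It can be biased when the dynamics jump, and Assumption 2.1 does not control its variance. For example, let $x_1$ be $u_0$ clipped to $[0,1]$, let $x_{t+1}=2x_t-4(x_t-1/2)_+$ afterwards, and let $R=x_H$. Then $|\partial R/\partial u_0|=2^{H-1}$ almost everywhere on $0<u_0<1$.

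## 3. Contact Models and Their Entropy

### 3.1. Piecewise Affine Contact Dynamics

**Definition 3.1** (Piecewise Affine System)**.** For each $t$, the space of pairs $(x,u)$ is partitioned into finitely many *modes*. Each mode is defined by at most $p$ affine inequalities, strict or not, and $f_t$ is affine on it. Continuity is not required. We write $m=Hp$.

The main example is the exact LCS

$$x_{t+1}=Ax_t+Bu_t+C\lambda_t+c,\qquad 0\le\lambda_t\perp Dx_t+Eu_t+F\lambda_t+d\ge0,$$

where $F$ is a P-matrix. Its mode is the set of contacts with positive force, and $p=d_\lambda$ is the number of contacts. The slack of each inequality is the force of an active contact or the gap of an inactive one. Actuator limits add $2d_u$ complementarity pairs, which we count as contacts.

### 3.2. Cells and Contact Entropy

Let $\omega$ be the sequence of modes visited by a rollout. Proofs of the results in Sections 3–6 are given in Appendix A.

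**Lemma 3.2** (Cells Are Polyhedra)**.** Fix $\theta$, $x_0$, and a mode sequence of positive probability. Up to a null set, the noise vectors that produce it form an open polyhedron

$$\mathcal A=\{\xi:s_i(\xi)>0\text{ for all }i\},$$

called its *cell*. There are at most $m$ slacks $s_i$, each affine with gradient $a_i\ne0$. On $\mathcal A$, the state $x_t$ is an affine function of $\xi_0,\dots,\xi_{t-1}$.

The values $s_i$, the vectors $a_i$, and the Jacobians $G_t=\partial\bar x_t/\partial\xi$ all come from differentiating one rollout. No other cell has to be examined.

**Definition 3.3** (Contact Entropy)**.** $\mathcal E(\theta)=\mathbb E[-\ln\mathbb P(\omega\mid x_0)]$.

**Lemma 3.4** (Entropy and Switches)**.** For an LCS, let $N_{\rm sw}$ count the pairs $(t,i)$ at which contact $i$ changes status, starting from any fixed reference mode. Then

$$\mathcal E(\theta)\le\min\{\,1+\mathbb E[N_{\rm sw}]\ln m,\ \ m\ln2\,\}.$$

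Thus contacts that stay open or stay closed enter only through the logarithm.

## 4. The Trajectory Barrier Estimator

### 4.1. Method

Let $q=\lceil\log_2 2m\rceil$ and fix a radius $\rho\in(0,1]$. For $\xi\in\mathcal A$, define a positive definite matrix $W=W(\xi)$ by

$$W^{-1}=I+\sum_i\mu_i\frac{a_ia_i^\top}{s_i^2},\qquad \mu_i=\rho^2\Big(\frac{\rho}{d_i}\Big)^{2q},\qquad d_i=\frac{s_i}{\sqrt{a_i^\top Wa_i}}. \tag{4.1}$$

With the weights held fixed, $W^{-1}$ is the Hessian of $\|\xi\|^2/2-\sum_i\mu_i\ln s_i$. Each constraint has its own barrier weight $\mu_i$, which decreases with its distance $d_i$. Distances are measured in the barrier's own metric, so nearly redundant constraints share their weight. This is a regularized form of Lewis weighting (Cohen & Peng, 2015; Lee & Sidford, 2019).

We call $\tau=\operatorname{tr}(I-W)$ the *effective dimension*. Write $L=2(q+1)/\rho$ and $(\operatorname{div}W)_j=\sum_l\partial_lW_{jl}$.

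**Lemma 4.1** (Properties of the Barrier)**.** Equation (4.1) has a unique positive definite solution. It is smooth on $\mathcal A$, satisfies $W\preceq I$, and has the following properties.

(a) $\rho\|W^{1/2}a_i\|<s_i$ for all $i$. Hence $\xi+\rho W^{1/2}h\in\mathcal A$ whenever $\|h\|\le1$.

(b) $|v^\top\operatorname{div}W|\le L\sqrt{\tau\cdot v^\top(I-W)v}$ for every $v\in\mathbb R^n$.

Let $\Pi_t$ select the $t$-th noise block, so that $\Pi_t\xi=\xi_t$. The *Trajectory Barrier* (TB) estimator is

$$\widehat g_t=\frac1\sigma\,\Pi_t\Big[(W\nabla_\xi R+R\zeta)\,\bar x_t^\top+R\,WG_t^\top\Big],\qquad \zeta=(I-W)\xi+\operatorname{div}W. \tag{4.2}$$

Setting $W=0$ recovers $g^0$. Setting $W=I$ recovers $g^1$, because $\Pi_tG_t^\top=0$ by causality.

---

**Algorithm 1** Policy Gradient with Trajectory Barriers

**Input:** initial parameter $\theta_0$, step size $\eta$, number of iterations $N$

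1. **for** $j=0,\dots,N-1$ **do**
2. &emsp;Run one hard-contact rollout with parameter $\theta_j$
3. &emsp;Differentiate its states and slacks with respect to $\xi$
4. &emsp;Solve (4.1) and form $\widehat g$ by (4.2)
5. &emsp;Set $\theta_{j+1}=\theta_j+\eta\widehat g$
6. **end for**

---

Appendix B shows that $O(q\log(m/\epsilon))$ Kalman smoothing passes solve (4.1) to relative accuracy $\epsilon$, regardless of conditioning. Our statistical results concern the exact solution.

### 4.2. Gradient Bias

**Theorem 4.2** (Zero Bias)**.** For a piecewise affine system under Assumption 2.1, and any $\rho\in(0,1]$,

$$\mathbb E[\widehat g\mid x_0,\omega]=\mathbb E[g^0\mid x_0,\omega].$$

In particular, $\mathbb E[\widehat g]=\nabla\mathcal J(\theta)$.

By Lemma 4.1(a), $Wa_i$ tends to zero at the $i$-th facet. Integration by parts inside a cell therefore has no boundary term, even if $R$ jumps there.

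## 5. Analysis of Gradient Variance

### 5.1. Effective Dimension of a Cell

From now on $K$ denotes an absolute constant that may change between occurrences. We take

$$\rho=1/(2K_0q^2), \tag{5.1}$$

where $K_0$ is a fixed, sufficiently large absolute constant.

**Theorem 5.1** (Effective Dimension and Gaussian Measure)**.** Let $\mathcal A\subseteq\mathbb R^n$ be any nonempty intersection of at most $m$ open half-spaces. With $\rho$ as in (5.1) and $\xi\sim\gamma$,

$$\mathbb E[\tau\mid\xi\in\mathcal A]\le Kq^{11}\Big(1+\ln\frac1{\gamma(\mathcal A)}\Big).$$

At most $2\tau$ eigenvalues of $W$ are below $1/4$. So $\mathcal A$ contains a ball of radius $\rho/2$, centered at $\xi$, in an affine subspace of codimension at most $2\tau$. The theorem bounds this codimension without reference to $n$ or to the angles between facets.

The angles are the difficulty. Constraints from consecutive time steps are nearly parallel, and unstable dynamics can cluster them at many scales. A union bound over facets only handles radii of order $1/m$. We pass from small radii to large ones with volume-expanding maps, showing at each scale that points near many independent facets have small measure.

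### 5.2. Variance and Convergence

**Theorem 5.2** (Gradient Variance of TB)**.** For a piecewise affine system under Assumption 2.1, with $\rho$ as in (5.1), every $\theta$ satisfies

$$\mathbb E\|\widehat g\|^2\le Kq^{17}\,V_0\,\big(1+\mathcal E(\theta)\big).$$

For an LCS, the right-hand side is at most $Kq^{18}V_0(1+\mathbb E[N_{\rm sw}])$.

Lemma 4.1(a) explains why stiffness does not appear. If the dynamics strongly expand a direction while the states stay bounded, the cell must be thin in that direction. The matrix $W$ then suppresses the large derivative. Thin cells have small probability, so their cost is recorded by the entropy. In the example of Section 2.2, $\mathcal E=O(H)$, and the exponential variance becomes polynomial.

**Theorem 5.3** (Convergence for the Unsmoothed Objective)**.** In the setting of Theorem 5.2, suppose $\mathcal E(\theta_j)\le\bar{\mathcal E}$ along the iterates. Let $v=Kq^{17}V_0(1+\bar{\mathcal E})$ be the resulting second-moment bound. Algorithm 1 with $\eta=H\sqrt{2/(V_0vN)}$ satisfies

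$$\min_{j<N}\mathbb E\|\nabla\mathcal J(\theta_j)\|^2\le3V_0\sqrt{\frac{Kq^{17}(1+\bar{\mathcal E})}{N}}.$$

There is no bias term, and smoothness of $\mathcal J$ is proved rather than assumed. For an LCS, $\bar{\mathcal E}=m\ln2$ is always valid.

**Discussion on Other Policies.** Shared gains are handled by the chain rule. This multiplies the variance bound by the squared operator norm of the Jacobian of the parameterization. A ReLU policy is affine on each activation region, so the cell-by-cell argument also applies to its local gains. Its activation patterns must then be counted as modes.

## 6. Lower Bounds

An algorithm has *local access* if it can run rollouts with actions of its choice and is shown, at each step, the inequalities and the affine map of the visited mode. TB uses only this information.

**Theorem 6.1** (The Entropy Is Necessary)**.** Let $b\ge2$, $d_u\ge j$, and $j\le M\le2^j/400$. There is a family of piecewise affine systems satisfying Assumption 2.1, with $p=j$ and $\mathcal E(0)=j\ln2$, for which the following holds. Every algorithm with local access to $M$ rollouts has, on some member of the family, an output $g$ with

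$$\mathbb E\|g-\nabla\mathcal J(0)\|^2\ge\frac{V_0\,j}{1000M}.$$

The algorithm may be adaptive, randomized, and biased.

Averaging $M$ copies of TB matches this bound up to $O(q^{17})$. If computation is free, the logarithms can be removed.

**Proposition 6.2** (Exact Integration over a Cell)**.** For a piecewise affine system under Assumption 2.1, the unbiased estimator $\mathbb E[g^0\mid x_0,\omega]$ is determined by local access to one rollout. Its second moment is at most $4V_0(1+\mathcal E(\theta))$.

Hence $V_0\mathcal E/M$ is the minimax order in the range of Theorem 6.1. TB approaches it without evaluating an $n$-dimensional integral.

**Proposition 6.3** (Transition Jacobians Do Not Suffice)**.** Let $b\ge2$. There is a family of discontinuous piecewise affine systems satisfying Assumption 2.1, with $p=1$ and $\mathcal E(0)=\ln2$, for which the following holds. Any algorithm that sees only the states, rewards, and their pathwise derivatives along $1\le M\le d_u/10$ rollouts has worst-case mean squared error at least $V_0/5$ in estimating $\nabla\mathcal J(0)$.

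## 7. Related Work

**Smoothing Techniques.** Barrier-smoothed contact derivatives were developed by Howell et al. (2022) and Pang et al. (2022). The idea of a barrier weight that decreases with distance is taken from Zhang et al. (2023). These methods differentiate a modified contact law, whereas TB estimates the gradient for the original one.

**Policy Gradient Estimators.** Parmas et al. (2018), Suh et al. (2022), and Onoda et al. (2026) mix first- and zeroth-order estimates using sample statistics. Lee et al. (2018) and Scheffler et al. (2026) correct for discontinuities. Ni (2025) damps unstable perturbations and compensates with a likelihood ratio. Integration by parts with a freely chosen field is also established (Fournié et al., 1999; Bangaru et al., 2020; Parmas & Sugiyama, 2021), and Theorem 4.2 is an instance of it. Our contribution is the field (4.1) and its entropy bound. We know of no comparable variance bound for these earlier estimators.

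**Barriers and Gaussian Geometry.** Lemma 4.1 adapts calculations for Lewis-weight barriers (Lee & Sidford, 2019; Laddha et al., 2020). Proposition 6.2 follows the idea of the level-one inequality (Talagrand, 1996). Pushing points outward along facet normals underlies Nazarov's bound on the Gaussian surface area of a polytope (see Klivans et al., 2008). Our proof of Theorem 5.1 pushes along many facets at once. It controls their interaction with classical covering estimates (Carl, 1985; Pajor & Tomczak-Jaegermann, 1986).

## 8. Conclusion

For bounded piecewise affine contact systems with regular rewards and Gaussian affine feedback, one differentiated rollout gives an unbiased policy gradient whose variance is nearly linear in the contact entropy. This dependence is optimal under local access, up to logarithms.

The constants and logarithmic powers are large and have not been optimized, and we report no experiments. The lower bound concerns general piecewise affine systems, not an LCS whose matrices are given. Curved contact geometry and smooth nonlinear policies produce cells that are not polyhedra, and they remain open.

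## A. Proofs

For a cell $\mathcal A$, let $\nu=\gamma(\cdot\mid\mathcal A)$ and $k=\ln(1/\gamma(\mathcal A))$. The average of $k$ over rollouts is $\mathcal E(\theta)$. In Sections A.3–A.5, expectations are under $\nu$.

Let $\varphi$ be the density of $\gamma$. Write $\operatorname{vol}(v_i:i\in S)$ for the square root of the Gram determinant, with value one if $S=\emptyset$. We often use $\ln(2m)\le q$.

### A.1. Proofs of Lemmas 3.2 and 3.4

*Proof of Lemma 3.2.* Apply the affine maps prescribed by $\omega$ to an arbitrary $\xi$, ignoring the inequalities. The resulting states and actions are affine and causal in $\xi$. By induction on $t$, the true rollout has mode sequence $\omega$ exactly when they satisfy all its inequalities. An inequality that is constant in $\xi$ must hold, since $\omega$ has positive probability, and we drop it. Making the others strict removes a null set. □

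*Proof of Lemma 3.4.* Since $\sum_{S\subseteq[m]}m^{-|S|}=(1+1/m)^m\le e$, Gibbs' inequality bounds the Shannon entropy of any random $S\subseteq[m]$ by

$$\operatorname{Ent}(S)\le1+\mathbb E|S|\ln m. \tag{A.1}$$

Apply this, conditionally on $x_0$, to the set of switches, which determines $\omega$. The other bound holds because there are at most $2^m$ mode sequences. □

### A.2. Proof of Lemma 4.1

*Proof.* Put $\alpha_i=\rho a_i/s_i$ and $\ell_i=\alpha_i^\top W\alpha_i$. Equation (4.1) reads

$$W^{-1}=I+\sum_i\ell_i^q\alpha_i\alpha_i^\top. \tag{A.2}$$

This is the stationarity condition for $\operatorname{tr}W-\ln\det W+\frac1{q+1}\sum_i(\alpha_i^\top W\alpha_i)^{q+1}$. On the positive definite cone, that function has compact sublevel sets and a positive definite Hessian. Its unique minimizer is therefore smooth in $\xi$, by the implicit function theorem.

Let $w_i=\ell_i^{q+1}$ and define the unit vectors $e_i=W^{1/2}\alpha_i/\sqrt{\ell_i}$. Conjugating (A.2) by $W^{1/2}$ gives

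$$I-W=\sum_iw_ie_ie_i^\top,\qquad \tau=\sum_iw_i. \tag{A.3}$$

Thus $W\preceq I$ and $w_i\le e_i^\top(I-W)e_i<1$. Hence $\ell_i<1$, which is (a).

For (b), let $\partial$ denote differentiation in the direction $W^{1/2}h$, and put $X(h)=W^{-1/2}(\partial W)W^{-1/2}$. Then

$$\partial\ln s_i=\sqrt{\ell_i}\,e_i^\top h/\rho,\qquad \partial\ln\ell_i=e_i^\top Xe_i-2\,\partial\ln s_i.$$

Differentiating (A.2) gives

$$X=\sum_i\sqrt{w_i}\,y_i\,e_ie_i^\top,\qquad y_i=\sqrt{w_i}\,\big(2(q+1)\partial\ln s_i-q\,e_i^\top Xe_i\big).$$

The matrix $\Gamma_{ij}=\sqrt{w_iw_j}(e_i^\top e_j)^2$ is a Gram matrix, so $\Gamma\succeq0$. Substituting the first identity into the second yields

$$(I+q\Gamma)\,y(h)=L\big(\sqrt{w_i\ell_i}\,e_i^\top h\big)_i,\qquad\text{so}\qquad \|y(h)\|^2\le L^2h^\top(I-W)h. \tag{A.4}$$

Let $h_1,\dots,h_n$ be an orthonormal basis. Computing the divergence in the dual bases $(W^{1/2}h_j)$ and $(W^{-1/2}h_j)$ gives

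$$\operatorname{div}W=W^{1/2}\sum_jX(h_j)h_j=W^{1/2}\sum_i\sqrt{w_i}\,z_ie_i,\qquad z_i=\sum_jy_i(h_j)\,e_i^\top h_j. \tag{A.5}$$

By Cauchy–Schwarz and (A.4), $\|z\|^2\le\sum_j\|y(h_j)\|^2\le L^2\tau$. Using (A.3),

$$|v^\top\operatorname{div}W|^2\le\|z\|^2\,v^\top W^{1/2}(I-W)W^{1/2}v\le L^2\tau\,v^\top(I-W)v.\qquad\square$$

### A.3. Proof of Theorem 4.2

*Proof.* Let $\Phi\in C^1(\mathcal A)$, with $\Phi$ and $\nabla\Phi$ of polynomial growth. We first show that

$$\mathbb E[\Phi\xi]=\mathbb E[W\nabla\Phi+\Phi\zeta]. \tag{A.6}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. For $0<\epsilon\le1$, the function $\psi_\epsilon=(1-\chi(\epsilon\|\xi\|^2))\prod_i\chi(s_i/\epsilon)$ has compact support in $\mathcal A$. Integrating $\operatorname{div}(\psi_\epsilon\Phi\varphi W)$ gives

$$\mathbb E\big[\psi_\epsilon\big(W\nabla\Phi+\Phi(\operatorname{div}W-W\xi)\big)+\Phi W\nabla\psi_\epsilon\big]=0.$$

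By Lemma 4.1(a), $\|Wa_i\|\le s_i/\rho$. Hence $W\nabla\psi_\epsilon$ is uniformly bounded and tends to zero pointwise. By Lemma 4.1(b), $\operatorname{div}W$ is bounded. Dominated convergence proves (A.6).

Now take $\Phi$ to be $R$ times a coordinate of $\bar x_t$. Collecting the coordinates gives

$$\mathbb E[R\xi\bar x_t^\top]=\mathbb E[(W\nabla R+R\zeta)\bar x_t^\top+RWG_t^\top].$$

Multiply by $\Pi_t/\sigma$, average over cells and $x_0$, and use (2.1). □

### A.4. Proof of Theorem 5.1

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A nonnegative random variable with a log-concave density has variance at most its squared mean (Karlin et al., 1961).

The first lemma bounds the cost of choosing constraints after seeing $\xi$.

**Lemma A.1** (Selection)**.** Suppose that $Z_S\ge0$ and $\int Z_S\,d\gamma\le2^{|S|}$ for each $S\subseteq[m]$. For any random $S$ coupled with $\xi\sim\nu$,

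$$\mathbb E\ln Z_S(\xi)\le1+k+q\,\mathbb E|S|.$$

In particular, if each $P_S$ is a fixed orthogonal projection of rank at most $|S|$, then $\mathbb E\|P_S\xi\|^2\le4(1+k+q\,\mathbb E|S|)$.

*Proof.* Since $\nu\le e^k\gamma$,

$$\mathbb E\big[(2m)^{-|S|}Z_S\big]\le e^k\sum_{T\subseteq[m]}m^{-|T|}\le e^{k+1}.$$

Apply Jensen's inequality. For the second claim, take $Z_S=\exp(\|P_S\xi\|^2/4)$. □

Next we set aside the directions in which the whole cell is thin. Let $\bar\xi$ and $\Sigma$ be the mean and covariance of $\nu$. Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/4$. Write $a_i^S$ for the component of $a_i$ orthogonal to $U+\operatorname{span}\{a_j:j\in S\}$, and define

$$\mathcal A^\epsilon=\{\xi:s_i(\xi)>-\epsilon\|a_i^\emptyset\|\text{ for all }i\},\qquad \kappa=n-\operatorname{tr}\Sigma.$$

**Lemma A.2** (Thin Directions and Enlargement)**.** We have $\dim U\le4k$ and $0\le\kappa\le(1+L^2/4)\,\mathbb E\tau+2k$. For all $\epsilon\ge0$,

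$$\gamma(\mathcal A^\epsilon)\le\gamma(\mathcal A)\exp(\min\{k,2\epsilon\kappa\}).$$

*Proof.* Let $\varsigma_j$ be the eigenvalues of $\Sigma$. Gaussians maximize entropy for a given covariance, so

$$k=\mathrm{KL}(\nu\|\gamma)\ge\tfrac12\|\bar\xi\|^2+\tfrac12\sum_j(\varsigma_j-1-\ln\varsigma_j).$$

This gives $\|\bar\xi\|^2\le2k$ and $\dim U\le4k$.

The slack $s_i$ is positive and log-concave under $\nu$. Therefore $\|a_i^\emptyset\|^2\le4a_i^\top\Sigma a_i\le4s_i(\bar\xi)^2$, and

$$\mathcal A^\epsilon\subseteq\bar\xi+(1+2\epsilon)(\mathcal A-\bar\xi).$$

The function $t\mapsto\ln\gamma(\bar\xi+t(\mathcal A-\bar\xi))$ is nondecreasing, and it is concave by Prékopa's theorem. Its derivative at $t=1$ is $n-\mathbb E[\xi^\top(\xi-\bar\xi)]=\kappa$. Together with $\gamma(\mathcal A^\epsilon)\le1$, this proves $\kappa\ge0$ and the enlargement bound.

Finally, put $Q=\xi^\top(I-W)\xi$. Applying (A.6) to the coordinates of $\xi$ gives $\mathbb E\|\xi\|^2=n-\mathbb E\tau+\mathbb E[Q+\xi^\top\operatorname{div}W]$. By Lemma 4.1(b),

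$$\kappa=n-\mathbb E\|\xi\|^2+\|\bar\xi\|^2\le\mathbb E\big[\tau+L\sqrt{\tau Q}-Q\big]+2k\le(1+L^2/4)\,\mathbb E\tau+2k.\qquad\square$$

Call $S$ an *$\varepsilon$-certificate at $\xi$* if $\varepsilon\|a_i^S\|\le s_i(\xi)$ for every $i$.

**Lemma A.3** (Certificates Bound the Effective Dimension)**.** If $S$ is a $2\rho$-certificate at $\xi$, then $\tau(\xi)\le2|S|+8k+1$.

*Proof.* Let $P$ project onto the orthogonal complement of $U+\operatorname{span}\{a_i:i\in S\}$. Then $\|P\alpha_i\|\le1/2$. We also have $I-W\preceq I$, $I-W\preceq W^{-1}-I$, and $\ell^q\le2\ell^{q+1}+2^{-q}$ for $\ell\ge0$. Consequently,

$$\tau\le|S|+4k+\operatorname{tr}\big(P(W^{-1}-I)\big)\le|S|+4k+\tfrac14\sum_i\ell_i^q\le|S|+4k+\tfrac\tau2+\tfrac18.\qquad\square$$

The next lemma combines Maurey's sampling argument (see Carl, 1985) with the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). We include the short proof.

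**Lemma A.4** (Covering)**.** Given at most $m$ unit vectors $u_i$, put $\|v\|_*=\max_i|u_i^\top v|$. For an integer $j\ge1$, the convex hull of $0$ and the vectors $ju_i$ can be partitioned into at most $e^{4j}$ Borel sets of $\|\cdot\|_*$-diameter at most $8q$.

*Proof.* If $j\le q$, one set suffices. Otherwise let $l=\lceil j/q\rceil\le2j/q$. Each point of the hull is the mean of a random vertex. The average of $l$ independent copies has mean squared error at most $j^2/l\le jq$. So at most $(m+1)^l\le e^{2j}$ Euclidean balls of radius $\sqrt{jq}$ cover the hull.

Let $\mathcal K=\{\|v\|_*\le2\sqrt q\}$. A union bound gives $\gamma(\mathcal K)\ge1-me^{-2q}\ge1/2$. By symmetry, $\gamma(\mathcal K+z)\ge e^{-\|z\|^2/2}\gamma(\mathcal K)$.

Center one of the Euclidean balls at the origin, and take points $z$ in it at mutual $\|\cdot\|_*$-distance greater than $4q$. The sets $\mathcal K+z/\sqrt q$ are disjoint, so there are at most $2e^{j/2}$ such points. A maximal family gives a cover of the ball by sets of diameter $8q$. The total number of sets is at most $2e^{5j/2}\le e^{4j}$, and we make them disjoint. □

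We now refine certificates. Given $S$, $\varepsilon$, and $\xi$, let $T(S,\varepsilon,\xi)$ maximize

$$\varepsilon^{|T|}\operatorname{vol}\big(a_i^S/s_i(\xi):i\in T\big) \tag{A.7}$$

over all sets $T$ of constraints, with a fixed rule for ties. The maximum is at least one. Adding an index $i$ multiplies (A.7) by $\varepsilon\|a_i^{S\cup T}\|/s_i$. Hence $S\cup T(S,\varepsilon,\xi)$ is an $\varepsilon$-certificate.

**Lemma A.5** (One Change of Scale)**.** Let $0<\delta\le e^{-6}$. Suppose the measurable map $S(\xi)$ gives a $(\delta^6/q)$-certificate at every $\xi\in\mathcal A$. Put $\varepsilon=\delta^4/q$ and $T(\xi)=T(S(\xi),\varepsilon,\xi)$. Then

$$\mathbb E|T|\le4q\,\mathbb E|S|+2\min\{k,16\delta\kappa\}+K\delta(1+k).$$

*Proof.* Fix a set $S$ and an integer $j\ge1$. Let $\mathcal B=\{\xi\in\mathcal A:S(\xi)=S,\ |T(\xi)|=j\}$.

*Step 1: an expanding injection.* On $\mathcal B$, define

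$$v(\xi)=-\frac{\varepsilon^2}{\delta}\sum_{i\in T(\xi)}\frac{a_i^S}{s_i(\xi)}.$$

For this fixed $S$, the logarithm of the maximum of (A.7) is convex on $\mathcal A$. At $\xi\in\mathcal B$, it has the subgradient $g(\xi)=-\sum_{i\in T(\xi)}a_i/s_i$. We have $v=(\varepsilon^2/\delta)Pg$, with $P$ as in Lemma A.3.

Suppose $\xi+v(\xi)=\xi'+v(\xi')$. Then $\xi-\xi'$ lies in the range of $P$, so monotonicity of subgradients gives

$$\|\xi-\xi'\|^2=-\frac{\varepsilon^2}{\delta}(\xi-\xi')^\top\big(g(\xi)-g(\xi')\big)\le0.$$

Thus $\xi\mapsto\xi+v(\xi)$ is injective on $\mathcal B$. On each subset where $T(\xi)=T$ is constant, it is the restriction of a smooth map. Since $a_i^\top a_{i'}^S=(a_i^S)^\top a_{i'}^S$, its Jacobian determinant is

$$\det\Big(I_j+\frac{\varepsilon^2}{\delta}\Big[\frac{(a_i^S)^\top a_{i'}^S}{s_is_{i'}}\Big]_{i,i'\in T}\Big)\ge\delta^{-j}\varepsilon^{2j}\operatorname{vol}(a_i^S/s_i:i\in T)^2\ge\delta^{-j}. \tag{A.8}$$

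*Step 2: recentering.* For $a_i^S\ne0$, let $u_i=-a_i^S/\|a_i^S\|$. By the certificate assumption, $v(\xi)$ is a combination of $j$ of these vectors with coefficients in $[0,\delta/q]$.

Apply Lemma A.4 to the vectors $(q/\delta)v(\xi)$. It splits $\mathcal B$ into at most $e^{4j}$ classes, on each of which $v$ has $\|\cdot\|_*$-diameter at most $8\delta$. Choose a point $\xi^\circ$ in each nonempty class, and set $\Delta(\xi)=v(\xi)-v(\xi^\circ)$ on that class. The vector $\Delta$ is a combination of the $u_i$ whose coefficients have absolute sum at most $2j\delta/q$. Therefore

$$\|\Delta\|_*\le8\delta,\qquad \|\Delta\|^2\le\frac{2j\delta}{q}\|\Delta\|_*\le\frac{16\delta^2j}{q}. \tag{A.9}$$

Moreover, $|a_i^\top\Delta|=|(a_i^S)^\top\Delta|\le8\delta\|a_i^\emptyset\|$. So $\xi+\Delta(\xi)\in\mathcal A^{8\delta}$.

On each class, $\xi\mapsto\xi+\Delta(\xi)$ is injective and satisfies (A.8). A change of variables bounds the integral of $\varphi(\xi+\Delta)$ over the class by $\delta^j\gamma(\mathcal A^{8\delta})$. Put $k'=\min\{k,16\delta\kappa\}$. Summing over classes and using Lemma A.2 gives

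$$\int_{\mathcal B}e^{-\xi^\top\Delta-\|\Delta\|^2/2}\,d\nu\le(e^4\delta)^je^{k'}. \tag{A.10}$$

*Step 3: summation.* Carry out this construction for all $S$ and $j\ge1$, and set $\Delta=0$ where $T=\emptyset$. Since $\sum_Se^{-q|S|}\le2$, (A.10) implies

$$\mathbb E\exp\Big(|T|-q|S|-\xi^\top\Delta-\tfrac12\|\Delta\|^2\Big)\le1+2e^{k'}\sum_{j\ge1}(e^5\delta)^j\le e^{k'+K\delta}.$$

By Jensen's inequality and (A.9),

$$\mathbb E|T|\le q\,\mathbb E|S|+\mathbb E[\xi^\top\Delta]+8\delta^2\,\mathbb E|T|+k'+K\delta. \tag{A.11}$$

The vector $\Delta$ lies in $\operatorname{span}\{a_i^\emptyset:i\in S'\}$, where $S'=S\cup T(\xi)\cup T(\xi^\circ)$, or $S'=S$ when $T=\emptyset$. Let $P_{S'}$ project onto this span. Then

$$\xi^\top\Delta\le\frac\delta q\|P_{S'}\xi\|^2+\frac q{4\delta}\|\Delta\|^2.$$

Since $|S'|\le|S|+2|T|$, Lemma A.1 and (A.9) give

$$\mathbb E[\xi^\top\Delta]\le4\delta\big(1+k+\mathbb E|S|+3\,\mathbb E|T|\big).$$

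Substitute this into (A.11) and use $12\delta+8\delta^2\le1/2$. □

*Proof of Theorem 5.1.* Let $\Lambda=K_0q$ with $K_0\ge e^{24}$. Define

$$\delta_l=\Lambda^{-(3/2)^l/4},\qquad \varepsilon_l=\delta_l^4/q.$$

Then $\delta_l\le e^{-6}$, $\varepsilon_0=2\rho$, and $\varepsilon_{l+1}=\delta_l^6/q$.

For a large integer $J$, the set $S_J(\xi)=\{i:s_i(\xi)<\varepsilon_J\|a_i\|\}$ is an $\varepsilon_J$-certificate. A slab of width $\varepsilon_J$ has Gaussian measure at most $\varepsilon_J$, so $\mathbb E|S_J|\le me^k\varepsilon_J$.

For $l=J-1,\dots,0$, put $S_l=S_{l+1}\cup T(S_{l+1},\varepsilon_l,\xi)$. Lemma A.5 and $1+4q\le\Lambda$ give

$$\mathbb E|S_l|\le\Lambda\,\mathbb E|S_{l+1}|+2\min\{k,16\delta_l\kappa\}+K\delta_l(1+k).$$

Unroll this recursion and apply Lemma A.3 to $S_0$. Since $\Lambda^J\varepsilon_J\to0$ as $J\to\infty$,

$$\mathbb E\tau\le8k+1+\sum_{l\ge0}\Lambda^l\big(4\min\{k,16\delta_l\kappa\}+K\delta_l(1+k)\big).$$

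The terms with $l\le11$ total at most $K\Lambda^{11}(1+k)$. For $l\ge12$ we have $(3/2)^l/4\ge2l$, so $\sum_{l\ge12}\Lambda^l\delta_l\le2\Lambda^{-12}$. Hence

$$\mathbb E\tau\le K\Lambda^{11}(1+k)+128\Lambda^{-12}\kappa.$$

Finally, $L=4(q+1)q\Lambda\le\Lambda^3$, so Lemma A.2 gives $\kappa\le\Lambda^6\,\mathbb E\tau+2k$. Since $\mathbb E\tau\le n$ is finite and $128\Lambda^{-6}\le1/2$, the resulting multiple of $\mathbb E\tau$ can be moved to the left. This proves the theorem. □

### A.5. Proof of Theorem 5.2

**Lemma A.6** (Residual Noise and Barrier Volume)**.** With $Q=\xi^\top(I-W)\xi$,

$$\mathbb EQ\le4(1+k+q\,\mathbb E\tau),\qquad \mathbb E\ln\det W^{-1}\le5(1+k+q\,\mathbb E\tau).$$

*Proof.* We use a known identity for determinantal sampling (see Dereziński et al., 2020). Put $v_i=\ell_i^{q/2}\alpha_i$. By (A.2) and the Cauchy–Binet formula, the numbers

$$p_S=\det W\cdot\operatorname{vol}(v_i:i\in S)^2$$

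sum to one. Given $\xi$, draw $S$ from this law. Let $P_S$ project onto $\operatorname{span}\{a_i:i\in S\}$.

For any $y$, expanding $\det(W^{-1}+yy^\top)$ in the same way gives

$$1+y^\top Wy=\sum_Sp_S\big(1+\|(I-P_S)y\|^2\big).$$

Thus $\sum_Sp_SP_S=I-W$. Only linearly independent sets have positive probability, so taking traces gives $\sum_Sp_S|S|=\tau$. The bound on $\mathbb EQ=\mathbb E\|P_S\xi\|^2$ now follows from Lemma A.1.

For the second bound, let $Z_S=\operatorname{vol}(a_i/|s_i|:i\in S)^{1/2}$. In Gram–Schmidt coordinates for an independent family $(a_i)_{i\in S}$, this equals $\prod_l|z_l+c_l|^{-1/2}$. Under $\gamma$, the $z_l$ are independent standard Gaussians, and $c_l$ depends only on earlier coordinates. The Gaussian mean of $|z+c|^{-1/2}$ is largest at $c=0$, where it is less than two. Integrating from the last coordinate to the first gives $\int Z_S\,d\gamma\le2^{|S|}$.

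Since $\rho\le1$ and $\ell_i\le1$, we have $\operatorname{vol}(v_i:i\in S)^2\le Z_S^4$. Hence $\ln\det W^{-1}\le4\ln Z_S-\ln p_S$ whenever $p_S>0$. Take expectations, and use Lemma A.1 and (A.1). □

*Proof of Theorem 5.2.* For $\|h\|\le1$, both points $\xi\pm\rho W^{1/2}h$ lie in the cell. Their augmented states are $\bar x_t\pm\rho G_tW^{1/2}h$. Assumption 2.1 therefore gives

$$\|G_tW^{1/2}\|_{\rm op}\le b/\rho,\qquad \|W\nabla R\|\le\|W^{1/2}\nabla R\|\le2H/\rho.$$

Lemma 4.1(b) gives $\|\zeta\|\le\sqrt Q+L\sqrt\tau$.

For the last term of (4.2), write $W=\mathsf C\mathsf C^\top$ with $\mathsf C$ lower triangular in time order. By causality, $G_t\mathsf C$ vanishes outside the column blocks before $t$. Let $\mathsf C_{t,<t}$ be the restriction of $\Pi_t\mathsf C$ to those blocks. Since $\|G_t\mathsf C\|_{\rm op}=\|G_tW^{1/2}\|_{\rm op}$,

$$\|\Pi_tWG_t^\top\|\le(b/\rho)\,\|\mathsf C_{t,<t}\|.$$

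These blocks are disjoint and lie below the diagonal, so

$$\sum_t\|\mathsf C_{t,<t}\|^2\le\operatorname{tr}W-\sum_j\mathsf C_{jj}^2\le\sum_j(1-\mathsf C_{jj}^2)\le\ln\det W^{-1}.$$

Now use $|R|\le H$ and $\sum_t\|\Pi_ty\|^2=\|y\|^2$ in (4.2). This gives the pointwise bound

$$\|\widehat g\|^2\le4V_0\Big(\frac4{\rho^2}+Q+L^2\tau+\frac{\ln\det W^{-1}}{\rho^2}\Big).$$

We have $\rho^{-2}\le Kq^4$ and $L^2\le Kq^6$. By Lemma A.6 and Theorem 5.1, the mean over the cell is at most $Kq^{17}V_0(1+k)$. Average over cells and $x_0$. The LCS statement follows from Lemma 3.4. □

### A.6. Proof of Theorem 5.3

*Proof.* Given $x_0$ and the actions, the states do not depend on $\theta$. The action density is proportional to $\exp(-\sum_t\|u_t-\Theta_t\bar x_t\|^2/2\sigma^2)$. Boundedness of the states and rewards permits differentiation under the integral, which also justifies (2.1).

For a unit direction $\vartheta$, put

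$$Z=\sum_t\xi_t^\top\vartheta_t\bar x_t,\qquad Y=\sum_t\|\vartheta_t\bar x_t\|^2\le b^2. \tag{A.12}$$

The second derivative of $\mathcal J$ in this direction is $\sigma^{-2}\mathbb E[R(Z^2-Y)]$. The summands of $Z$ are martingale differences, so $\mathbb EZ^2=\mathbb EY$. Therefore $\|\nabla^2\mathcal J\|_{\rm op}\le2V_0/H$. Theorems 4.2 and 5.2 give

$$\mathbb E\mathcal J(\theta_{j+1})\ge\mathbb E\mathcal J(\theta_j)+\eta\,\mathbb E\|\nabla\mathcal J(\theta_j)\|^2-\eta^2V_0v/H.$$

Sum over $j$, as in Ghadimi & Lan (2013), and use $|\mathcal J|\le H$. The average expected squared gradient is at most $2H/(\eta N)+\eta V_0v/H=\sqrt{8V_0v/N}$. □

### A.7. Proof of Theorem 6.1

*Proof.* The state is $(y,z)$, with $y_0=0$ and constant $z=\sqrt{b^2-2}$. Let $\omega\in\{\pm1\}^j$ record the signs of the first $j$ coordinates of $u_0$. For a table $\chi:\{\pm1\}^j\to\{\pm1\}$, set $y_t=\chi(\omega)$ for $t\ge1$, and let $r_t(y,z)=y$. Assumption 2.1 holds, $\mathcal E(0)=j\ln2$, and

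$$\nabla_{\Theta_0}\mathcal J(0)=\frac H\sigma\sqrt{\frac2\pi}\;\widehat\chi\,\bar x_0^\top,\qquad \widehat\chi=2^{-j}\sum_\omega\chi(\omega)\,\omega. \tag{A.13}$$

Here $\|\bar x_0\|^2=b^2-1\ge3b^2/4$. Each rollout reveals one entry of the table.

We use Assouad's method. Let $\epsilon=1/(2\sqrt M)$ and draw $a$ uniformly from $\{\pm1\}^j$. Given $a$, draw the entries independently with means $\frac12\sin(\epsilon a^\top\omega)$. Then

$$\mathbb E[\widehat\chi\mid a]=\beta a,\qquad \beta=\tfrac12\sin\epsilon\,\cos^{j-1}\epsilon\ge\frac1{5\sqrt M},\qquad \mathbb E\|\widehat\chi-\beta a\|^2\le j2^{-j}.$$

The bound on $\beta$ uses $j\le M$.

Each new entry is a Bernoulli variable with parameter in $[1/4,3/4]$. Flipping one coordinate of $a$ changes that parameter by at most $\epsilon/2$. By the chain rule, the KL divergence between the two adaptive transcripts is at most $\frac43M\epsilon^2=\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$. So every guess of a coordinate of $a$ errs with probability at least $1/4$.

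It follows that any estimate $\widetilde\chi$ satisfies $\mathbb E\|\widetilde\chi-\beta a\|^2\ge j\beta^2/4\ge j/(100M)$. Hence

$$\mathbb E\|\widetilde\chi-\widehat\chi\|^2\ge\frac j{200M}-j2^{-j}\ge\frac j{400M}.$$

Project the rows of the $\Theta_0$ block of $g$ onto $\bar x_0$, and use (A.13). The average squared error of $g$ is at least $\frac{3}{2\pi}V_0\frac{j}{400M}\ge\frac{V_0j}{1000M}$. Some table attains this average. □

### A.8. Proofs of Propositions 6.2 and 6.3

*Proof of Proposition 6.2.* The visited modes determine the cell and the states on it, and hence the conditional expectation. Given $x_0$, the variable $Z$ in (A.12) satisfies $\mathbb Ee^{tZ}\le e^{t^2b^2/2}$, by its exponential martingale. Integrating over a Gaussian $t$ gives $\mathbb Ee^{Z^2/4b^2}\le\sqrt2$.

By Jensen's inequality on a cell, $\mathbb E_\nu Z^2\le4b^2(1+k)$. Thus

$$\langle\vartheta,\mathbb E_\nu g^0\rangle^2=\sigma^{-2}(\mathbb E_\nu[RZ])^2\le4V_0(1+k)$$

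for every unit $\vartheta$. Maximize over $\vartheta$ and then average over cells and $x_0$. □

*Proof of Proposition 6.3.* Use the system of Section A.7 with $y_t=\operatorname{sign}(a^\top u_0)$ for $t\ge1$, where $a$ is uniform on $\{\pm d_u^{-1/2}\}^{d_u}$. Equation (A.13) holds with $a$ in place of $\widehat\chi$. The pathwise derivatives do not depend on $a$, so each rollout reveals one bit.

After fixing its internal randomness, an algorithm has at most $2^M$ possible estimates $z$ of $a$. For any unit vector $u$, $\mathbb E\exp(d_u(u^\top a)^2/4)\le\sqrt2$. Therefore

$$\mathbb E\|z-a\|^2\ge1-\mathbb E\max_{z\ne0}\frac{(z^\top a)^2}{\|z\|^2}\ge1-\frac{4\ln(2^M\sqrt2)}{d_u}\ge\frac12.$$

The gradient error is at least $3V_0/(4\pi)\ge V_0/5$. □

## B. Barrier Solver

We solve (4.1) with a multiplicative iteration of the kind used for D-optimal design and Lewis weights (Cohen & Peng, 2015; Fazel et al., 2022). Put $\beta=q/(q+1)$. For positive weights $w$, define

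$$W(w)=\Big(I+\sum_iw_i^\beta\alpha_i\alpha_i^\top\Big)^{-1},\qquad w_i^+=w_i^\beta\,\alpha_i^\top W(w)\alpha_i.$$

Write $W_*$, $w^*$, and $e_i$ for the exact quantities of Section A.2.

**Proposition B.1** (Convergence of the Solver)**.** Let $0<\epsilon\le1/2$ and start from $w_i=1$. After $O(q\log(m/\epsilon))$ iterations,

$$(1-\epsilon)W_*^{-1}\preceq W(w)^{-1}\preceq(1+\epsilon)W_*^{-1}.$$

*Proof.* Let $Y=W_*^{-1/2}W(w)W_*^{-1/2}$, and define the nonnegative quantities

$$\mathcal D(w)=\sum_i\Big(w_i^*\ln\frac{w_i^*}{w_i}-w_i^*+w_i\Big),\qquad \mathcal G(w)=\operatorname{tr}Y^{-1}-n+\ln\det Y.$$

We have $w_i^+/w_i^*=(w_i/w_i^*)^\beta e_i^\top Ye_i$ and $\sum_iw_i^+=\operatorname{tr}(I-W(w))$. By Jensen's inequality, (A.3), and $\ln Y\preceq Y-I$,

$$\sum_iw_i^*\ln(e_i^\top Ye_i)\ge\operatorname{tr}\big((I-W_*)\ln Y\big)\ge\ln\det Y+\sum_i(w_i^+-w_i^*).$$

Hence $\mathcal D(w^+)\le\beta\sum_iw_i^*\ln(w_i^*/w_i)-\ln\det Y$. By the weighted AM–GM inequality,

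$$\operatorname{tr}Y^{-1}-n=\sum_i\big(w_i^\beta(w_i^*)^{1-\beta}-w_i^*\big)\le\beta\sum_i(w_i-w_i^*).$$

Adding these bounds gives $\mathcal D(w^+)+\mathcal G(w)\le\beta\,\mathcal D(w)$. Initially $\mathcal D\le m$, so $\mathcal G\le\beta^jm$ after $j$ iterations. Once $\mathcal G\le\epsilon^2/4$, every eigenvalue of $Y^{-1}$ is within $\epsilon$ of one. □

The matrix $W(w)$ is the posterior covariance of $z\sim\mathcal N(0,I)$ after observing each $\alpha_i^\top z$ with independent Gaussian noise of variance $w_i^{-\beta}$. These observations are outputs of the linearized rollout driven by $z$. Each iteration is therefore one Kalman smoothing pass, costing $O(H(d_x+d_u+p)^3)$ operations in exact arithmetic. Given $W$, equations (A.4) and (A.5) yield $\operatorname{div}W$ by inverting the matrix $I+q\Gamma$, which has at most $m$ rows. The rest of (4.2) consists of matrix products.
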